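# Signals Do Not Lift Along Action Convergence: A Strict Hierarchy of Message Passing Games on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The action metric compares two graph operators through the statistics of all signals that can be placed on them. We ask whether a signal on one operator can always be matched by a signal on a nearby operator so that the two resulting pairs are again close in the action metric. Equivalently, does the metric control the max–min value of a message passing network (MPNN) over its input features? For dense graphs it does. For sparse graphs we show that it does not, and that no finite iteration of the construction repairs the failure. Iterating gives totally bounded pseudometrics $d_1\le d_2\le\cdots$, where $d_j$ describes exactly the $j$-round games with an MPNN payoff. Every level of this hierarchy is strict on graphings whose components are 3-regular trees. Every level is also strict on finite simple graphs, under any degree bound that is unbounded and sublinear. The first step is strict on finite graphs of bounded degree.

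## 1 Introduction

Graph limit theory makes it possible to study graph neural networks on graphs of all sizes at once. Amran, Gilat and Levie [1] developed such a theory for sparse graphs. They represent an attributed graph by a *bofop-signal* $(A,f)$, which consists of a bounded positive symmetric operator and a feature map. They extend the action metric $d_M$ of Backhausz and Szegedy [2] to these pairs, and show that MPNNs are Lipschitz with respect to it.

**Two roles of signals.** Signals enter this theory twice. The signal $f$ is part of the object, while further signals $v$ serve as probes in the definition of $d_M$. Any probe can be made part of the object, which raises the following question.

> Suppose that $d_M(A,B)$ is small and that $f$ is a signal on $A$. Is there a signal $g$ on $B$ for which $d_M((A,f),(B,g))$ is small?

**Limitations of the action metric.** The definition of $d_M$ supplies a $g$ with nearly the same message passing statistics as $f$. This is enough to control $\sup_f\mathfrak H(A,f)$ for every MPNN $\mathfrak H$. The question asks for a $g$ that also responds like $f$ to every later probe. That is what is needed to control
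$$\sup_f\inf_v\mathfrak H(A,(f,v)),$$
the value obtained when a designer chooses node features and an adversary then attacks them.

**Our contribution.** We answer the question negatively and describe the hierarchy that results. Treating probes as features repeatedly gives pseudometrics $d_M=d_1\le d_2\le\cdots$. We prove the following.

1. The pseudometric $d_j$ is totally bounded and has exactly the separation power of $j$-round MPNN games (Theorem 3.3).
2. For all $j\ge2$ and $D\geq 3$, there are two $D$-regular tree graphings with $d_{j-1}=0<d_j$ (Theorem 4.1).
3. The same separation holds asymptotically for simple $n$-vertex graphs of degree at most $D(n)$, whenever $D(n)\to\infty$ and $D(n)=o(n)$ (Theorem 4.2). When $D(n)$ is linear in $n$, all levels coincide (Proposition 4.3).
4. A two-round game can oscillate along an action convergent sequence of finite regular graphs of fixed degree (Theorem 4.4).

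The lower bounds allow arbitrary fixed depth, width and numbers of feature channels.

### 1.1 Related Work

On bounded degree graphs, action convergence corresponds to the local-global convergence of Hatami, Lovász and Szegedy [13]; see [2, 25]. Nešetřil and Ossona de Mendez [20] describe it through one round of colourings. Le and Weber [14] study the transfer of one-round optimization values between graph sizes. For dense graphs, lifting colourings from the limit is a known technique [16], and we regard Proposition 4.3 as folklore.

Alternation hierarchies are strict in monadic second order logic [18] and infinite in local certification [23, 19]. In those settings a single vertex can change the answer. Our payoffs are averages, which ignore vanishing fractions of the graph, so those separations do not apply. In particular, the grids used in [18] are hyperfinite, and the continuous first order theory of an atomless hyperfinite action is determined by local data [10].

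For measure-preserving actions of free groups, Berenstein, Henson and Ibarlucía [5] prove quantifier elimination for the existentially closed actions. A remark in the arXiv version of [26, Section 2.2] states that actions with the same existential theory are elementarily equivalent. Remark E.3 shows that this fails, and that no bounded number of quantifier blocks suffices. We know of no earlier strict alternation hierarchy for graph limits.

Our proofs borrow several ideas. Alternating trees are the classical hard instances for bounded alternation [7, 24], and naming an element by a coordinate function is the long code of [3]. We change an input where its influence is small, as in the hybrid argument of [4], and we use a duality argument of dense model type [12]. Transferring back-and-forth arguments to a metric structure through finitely supported approximations is in the spirit of [11]. Our graphings are broadcast processes on trees [8], which we analyse by a variant of Powers' argument [22].

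## 2 Background

### 2.1 Basic Definitions

We follow [1]. A *bofop* on a standard probability space $(\Omega,\mu)$ is a self-adjoint, positivity preserving operator $A$ with $\|A\|_{1\to1}=\|A\|_{\infty\to\infty}<\infty$. A *signal* with $d\ge0$ channels is a measurable map $f:\Omega\to[-1,1]^d$. The class $\mathcal{BF}^r_d$ consists of the pairs $\mathbf a=(A,f)$ with $\|A\|_{1\to1}\le r$. For a further signal $v$ we write $(\mathbf a,v)=(A,(f,v))$. All functions are real valued, and finite graphs carry the uniform measure.

Let $\Gamma_D$ be the free product of $D$ groups of order two, with its standard generators $s$. For an almost everywhere free, measure-preserving right action of $\Gamma_D$, we call the bofop $(Bg)(\omega)=\sum_s g(\omega s)$ a *$D$-regular tree graphing*.

### 2.2 MPNNs and the Action Metric

A scalar MPNN computes
$$\mathfrak h^{(0)}=\varphi^{(0)}(f),\qquad \mathfrak h^{(l)}=\varphi^{(l)}(\mathfrak h^{(l-1)},A\mathfrak h^{(l-1)}),\qquad \mathfrak H(A,f)=\psi\Big(\int\mathfrak h^{(L)}d\mu\Big).$$
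The maps $\varphi^{(l)}$ and $\psi$ are Lipschitz, and $\varphi^{(l)}$ takes values in $[-1,1]^{d_l}$. Other bounded hidden features are accommodated by rescaling.

The *$k$-profile* $\mathrm S_k(A,f)$ is the set of laws of $(v,Av,f)$ over all $k$-channel signals $v$. The *action metric* is
$$d_M(\mathbf a,\mathbf b)=\sum_{k\ge0}2^{-k}d_H(\mathrm S_k(\mathbf a),\mathrm S_k(\mathbf b)),$$
where $d_H$ is the Hausdorff distance induced by the Wasserstein distance $W_1$.

## 3 MPNN Games and Iterated Action Metrics

**Definition 3.1 (Games).** Let $\mathcal G_0$ be the class of scalar MPNNs. Let $\mathcal G_{j+1}$ consist of the functions
$$F(\mathbf a)=\sup_v\,[-F'(\mathbf a,v)],\qquad F'\in\mathcal G_j,$$
where $v$ ranges over the signals with some fixed number of channels. We call the elements of $\mathcal G_j$ *$j$-round games*.

Thus a $j$-round game has the form $\sup_{v_1}\inf_{v_2}\cdots\mathfrak H(\mathbf a,v_1,\dots,v_j)$. We call $\mathfrak H$ its *payoff*.

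**Definition 3.2 (Iterated Action Metrics).** Put $d_1=d_M$ and
$$d_{j+1}(\mathbf a,\mathbf b)=\sum_{k\ge0}2^{-k}\,d_H^{d_j}\big(\{(\mathbf a,v)\}_v,\{(\mathbf b,w)\}_w\big),$$
where $v$ and $w$ range over $k$-channel signals and the Hausdorff distance is induced by $d_j$.

By induction, the $k$-th Hausdorff distance is $O_{j,r}(k+d+1)$, so the series converges uniformly. The term $k=0$ gives $d_j\le d_{j+1}$. The question in the introduction is whether $d_1\to0$ forces $d_2\to0$.

**Theorem 3.3.** Fix $j\ge1$, $r>0$ and $d\ge0$. On $\mathcal{BF}^r_d$ the following hold.

1. Every $F\in\mathcal G_j$ is Lipschitz with respect to $d_j$.
2. For every $\varepsilon>0$ there are $\delta>0$ and $F_1,\dots,F_m\in\mathcal G_j$ such that $\max_i|F_i(\mathbf a)-F_i(\mathbf b)|<\delta$ implies $d_j(\mathbf a,\mathbf b)<\varepsilon$.

In particular, $d_j$ is totally bounded.

The proof is in Appendix A. We also show there that $\pm F\in\mathcal G_j$ for every $F\in\mathcal G_{j-1}$. Hence an inequality for all $j$-round games implies equality for all games with fewer rounds.

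## 4 Hierarchy of Action Metrics

### 4.1 Graphings

**Theorem 4.1.** For all $D\ge3$ and $j\ge1$ there are $D$-regular tree graphings $B^0,B^1$ and a game $\Phi\in\mathcal G_j$ such that
$$\Phi(B^0)=-1,\qquad\Phi(B^1)=1,\qquad F(B^0)\le F(B^1)\quad\text{for all }F\in\mathcal G_j.$$
In particular, $d_{j-1}(B^0,B^1)=0<d_j(B^0,B^1)$ when $j\ge2$.

The proof is in Appendix E. For $j=2$, write $\Phi=\sup_f[-F'(\cdot,f)]$ and choose $f$ with $F'(B^1,f)<0$. Every signal $g$ on $B^0$ has $F'(B^0,g)\ge1$. Theorem 3.3 now answers our question:
$$d_M(B^0,B^1)=0,\qquad\text{but}\qquad\inf_g d_M((B^0,g),(B^1,f))>0.$$

### 4.2 Finite Graphs

In the next two statements, a simple $n$-vertex graph of maximum degree at most $D(n)$ is represented by its adjacency matrix divided by $D(n)$.

**Theorem 4.2.** For every $j\ge1$ there is a game $\Phi_j\in\mathcal G_j$, with one-channel moves and a one-layer payoff, that has the following property. If $D(n)\to\infty$ and $D(n)=o(n)$, then there are simple $n$-vertex graphs $G_n^0,G_n^1$ of maximum degree at most $D(n)$ such that
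$$\Phi_j(G_n^0)\to-1,\qquad\Phi_j(G_n^1)\to1,\qquad\limsup_n\,[F(G_n^0)-F(G_n^1)]\le0\quad\text{for all }F\in\mathcal G_j.$$
For $j\ge2$, it follows that $d_{j-1}(G_n^0,G_n^1)\to0$ and $\liminf_n d_j(G_n^0,G_n^1)>0$.

The sublinearity assumption cannot be dropped.

**Proposition 4.3.** Suppose that $cn\le D(n)\le n$ for some $c>0$. If two sequences of such graphs satisfy $d_M(G_n,H_n)\to0$, then $d_j(G_n,H_n)\to0$ for every $j$.

For bounded degree and sum aggregation, we separate the first two levels.

**Theorem 4.4.** There are an integer $D$, a game $\Phi\in\mathcal G_2$, and finite simple $D$-regular graphs $G_n$ whose adjacency operators form a $d_M$-Cauchy sequence, such that $\Phi(G_n)=(-1)^{n+1}$.

These three statements are proved in Appendices D, B and F, respectively.

### 4.3 Game Trees as Bofops

All our examples come from one construction. Consider a finite or countable rooted tree of height $j$ whose leaves all have depth $j$. Let $\Lambda$ be its set of leaves, let $\Lambda_u$ be the set of leaves below a node $u$, and let $P\subseteq\Lambda$. A leaf is *winning* if it belongs to $P$. An internal node is *winning* if some child is not winning.

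Give $X=\{\pm1\}^\Lambda$ the uniform measure. For finite $S\subseteq\Lambda$, put $\chi_S(x)=\prod_{\ell\in S}x_\ell$. Let $\operatorname{odd}(S)$ count the nodes $u$ of depth $1,\dots,j-1$ for which $|S\cap\Lambda_u|$ is odd, and set
$$\lambda_P(S)=\exp\Big(-|S|-\frac{|S\cap P|+2\operatorname{odd}(S)}{4j}\Big).\tag{1}$$

For each $t>0$ there is a probability measure $\nu_P^t$ on $X$ with $\int\chi_S\,d\nu_P^t=\lambda_P(S)^t$. To sample it, start from the all-ones vector and make the following flips independently:

- for each leaf $\ell$, flip $x_\ell$ with probability $\frac12\big(1-e^{-t(1+\mathbf 1_P(\ell)/(4j))}\big)$;
- for each node $u$ of depth $1,\dots,j-1$, flip all of $\Lambda_u$ with probability $\frac12(1-e^{-t/(2j)})$.

For any standard probability space $Y$, let $A_P$ be the operator on $X\times Y$ that averages over $Y$ and then convolves with $\nu_P^1$. It is a bofop of norm one. It satisfies $A_P\chi_S=\lambda_P(S)\chi_S$ and vanishes on $L^2(X)^\perp$.

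**Proposition 4.5.** There is a game $\Phi_j\in\mathcal G_j$, with one-channel moves and a one-layer payoff, such that for every such tree and all $P$ and $Y$,
$$\Phi_j(A_P)=\begin{cases}1&\text{if the root is winning,}\\-1&\text{otherwise.}\end{cases}$$

In this game the players descend the tree, naming a leaf $\ell$ by the signal $x_\ell$ (Appendix C). For the lower bounds we use two trees with large branching that differ in a single leaf. Any one signal has little influence on most subtrees. The differing leaf can therefore be moved out of its way, at the cost of one level of the tree per round.

## 5 Theoretical Applications

### 5.1 Universal Approximation

**Corollary 5.1.** A real function on $\mathcal{BF}^r_d$ is uniformly continuous for $d_j$ if and only if it is a uniform limit of differences of two $j$-round games.

The proof is in Appendix A.

### 5.2 Limits of Approximation and Transfer

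Each additional round enlarges this class of functions. By Theorem 4.1, any predictor determined by the values of all $(j-1)$-round games makes an error of at least $1$ on one of $\Phi(B^0)$ and $\Phi(B^1)$. It therefore does no better there than the constant zero. By Theorem 4.2, the same bound holds asymptotically on finite graphs for every uniformly $d_{j-1}$-continuous predictor.

Theorem 4.4 gives a related obstruction to size transfer. Along its sequence, every MPNN output and every optimized MPNN output converges, while a max–min value does not.

## 6 Conclusion

The action metric is the first member of an infinite strict hierarchy of totally bounded pseudometrics. Each member has its own class of message passing games and its own universal approximation theorem. The hierarchy collapses for dense graphs. It is strict at every intermediate density, and on regular tree graphings of every degree at least three.

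**Limitations.** For finite graphs of uniformly bounded degree we separate only $d_1$ from $d_2$. We do not know whether the higher levels are strict in that class. Our examples are worst-case constructions, and particular games arising in applications may well be continuous in the action metric.

# Appendix

Appendices A and B establish the general properties of games. Appendix C constructs the separating game. Appendices D, E and F prove the three separation theorems.

## A Basic Properties of Games

Games are bounded and invariant under measure-preserving isomorphisms. A game may ignore some of its input channels.

**Lemma A.1 (Closure).**

1. If $U:\mathbb R^m\to\mathbb R$ is Lipschitz and nondecreasing in each variable, and $F_1,\dots,F_m\in\mathcal G_j$, then $U(F_1,\dots,F_m)\in\mathcal G_j$.
2. If $F\in\mathcal G_j$, then $\pm F\in\mathcal G_{j+1}$.
3. If $j\ge1$ and $F\in\mathcal G_j$, then $\sup_vF(\cdot,v)\in\mathcal G_j$.

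*Proof.* For part 1 with $j=0$, run the networks in parallel. If $F_i=\sup_{v_i}[-F_i']$, then
$$U(F_1,\dots,F_m)=\sup_{v_1,\dots,v_m}[-\tilde U(F_1',\dots,F_m')],\qquad\tilde U(t)=-U(-t),$$
and induction applies. Part 2 follows by adding an ignored first or last move. Part 3 follows by merging $v$ with the first move. ∎

**Lemma A.2 (Perturbation).** For every game $F$ and every $r$ there is a constant $C$ such that, for elements of $\mathcal{BF}^r_d$ on a common probability space,
$$|F(A,f)-F(B,g)|\le C\big(\|A-B\|_{\infty\to1}+\|f-g\|_1\big).$$

*Proof.* For one-channel signals we have $\|Ah-Bh'\|_1\le\|A-B\|_{\infty\to1}+r\|h-h'\|_1$. Induction over the layers proves the claim for MPNNs. Suprema and changes of sign preserve the bound. ∎

In particular, restricting a move to a fine finite grid of values changes the value of a game by a uniformly small amount. We will also use the inequality $\|\cdot\|_{\infty\to1}\le\|\cdot\|_{2\to2}$.

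**Proof of Theorem 3.3.** *Part 1.* Let $\mathbf a=(A,f)$, $\mathbf b=(B,f')$ and $F=\sup_v[-\mathfrak H(\cdot,v)]$. Given $v$ on $\mathbf a$, use $(v,\mathfrak h^{(0)},\dots,\mathfrak h^{(L)})$ as a probe. Its number of channels $K$ depends only on $F$.

For any $\eta>2^Kd_M(\mathbf a,\mathbf b)$, there is a probe $(w,g^{(0)},\dots,g^{(L)})$ on $\mathbf b$ whose associated law is within $\eta$ of that of our probe. The error in each update equation is a Lipschitz function of the coordinates of this law, and it vanishes on $\mathbf a$. Hence
$$\|g^{(0)}-\varphi^{(0)}(f',w)\|_1=O(\eta),\qquad\|g^{(l)}-\varphi^{(l)}(g^{(l-1)},Bg^{(l-1)})\|_1=O(\eta).$$
Since $\|B\|_{1\to1}\le r$, each $g^{(l)}$ is within $O(\eta)$ in $L^1$ of the true hidden feature on $(\mathbf b,w)$. Also $\int g^{(L)}$ is within $\eta$ of $\int\mathfrak h^{(L)}$. Therefore $|\mathfrak H(\mathbf a,v)-\mathfrak H(\mathbf b,w)|=O(\eta)$, and symmetry proves the case $j=1$.

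If $F'$ is $C$-Lipschitz for $d_j$ and $v$ has $k$ channels, then $\sup_v[-F'(\cdot,v)]$ is $2^kC$-Lipschitz for $d_{j+1}$. This gives the general case.

*Part 2.* We use induction on $j$. The series defining $d_j$ converges uniformly, so it suffices to treat its $k$-th term for a fixed $k$. This term is a Hausdorff distance between probes. Denote its underlying distance by $\varrho(v,w)$.

There are $F_1,\dots,F_m\in\mathcal G_{j-1}$ and $\delta>0$ such that
$$\max_i|F_i(\mathbf a,v)-F_i(\mathbf b,w)|<\delta\quad\Longrightarrow\quad\varrho(v,w)<\varepsilon.$$
For $j\ge2$ this is the induction hypothesis. For $j=1$, finitely many moments determine a law on a compact box to within $\varepsilon$ in $W_1$, and the moments of $(v,Av,f)$ are MPNN outputs.

Let $t$ range over a finite $\delta/4$-net, in the maximum norm, of the range of $(F_1,\dots,F_m)$. By Lemma A.1, the function
$$G_t(\mathbf a)=\sup_v\big[-\max_i|F_i(\mathbf a,v)-t_i|\big]$$
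belongs to $\mathcal G_j$. Suppose that $|G_t(\mathbf a)-G_t(\mathbf b)|<\delta/4$ for every $t$. Given $v$, choose $t$ within $\delta/4$ of $(F_i(\mathbf a,v))_i$. Then $G_t(\mathbf b)>-\delta/2$, so some $w$ has $\varrho(v,w)<\varepsilon$. By symmetry, the Hausdorff distance is at most $\varepsilon$.

Total boundedness follows from part 2, because games are bounded. ∎

**Proof of Corollary 5.1.** By Theorem 3.3, the completion for $d_j$ is compact, and $j$-round games extend to continuous functions that separate its points. Their differences form a vector space containing the constants. This space is a lattice, by Lemma A.1 and the identity
$$\max(F-F',G-G')=\max(F+G',G+F')-(F'+G').$$
The lattice form of the Stone–Weierstrass theorem gives density. Conversely, uniform limits of Lipschitz functions are uniformly continuous. ∎

## B Kernel Limits

Write $T_W$ for the integral operator of a kernel $W$ on $[0,1]^2$. Let $I_1,\dots,I_n$ be the equal subintervals of $[0,1]$. The *step kernel* of an $n\times n$ matrix $B$ equals $nB_{ik}$ on $I_i\times I_k$. The matrix and the operator of its step kernel have the same $\infty\to1$ norm.

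**Lemma B.1.** Let $W$ be a bounded, symmetric, nonnegative kernel. Let $B_n$ be symmetric nonnegative matrices whose orders tend to infinity and whose row sums are uniformly bounded. If their step kernels satisfy $\|T_{W_n}-T_W\|_{\infty\to1}\to0$, then $d_j(B_n,T_W)\to0$ for every $j$.

*Proof.* By Theorem 3.3, it suffices to prove that every game converges.

Approximate $W$ in $L^1$ by its average $U$ over a grid of $q\times q$ equal squares. Let $c:[0,1]\to[q]$ record the grid interval, and put $c_n(i)=c(i/n)$. Let $U_n$ be the matrix with entries $U(i/n,k/n)/n$. Its step kernel tends to $U$ in $L^1$, and all the operators involved have uniformly bounded norms. By Lemma A.2, it is enough to prove that $F(U_n)\to F(T_U)$.

We prove a stronger claim by induction on the number of rounds. If $f_n$ and $f$ take values in a fixed finite set, and the law of $(c_n,f_n)$ tends to that of $(c,f)$, then $F(U_n,f_n)\to F(T_U,f)$. For an MPNN, the output is a continuous function of this law.

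For the induction step, restrict the first move to a fixed finite grid. Given a move $v$ on $[0,1]$, rounding class sizes gives moves $v_n$ for which the law of $(c_n,f_n,v_n)$ tends to that of $(c,f,v)$. Conversely, given moves $v_n$, every subsequential limit of these laws is realized by some $v$, because $[0,1]$ is atomless. The induction hypothesis gives convergence of the restricted suprema. Refining the grid proves the claim. ∎

**Proof of Proposition 4.3.** We use three known facts.

- Every sequence of simple graphs has a subsequence that converges in cut distance to a graphon [15, Theorem 9.23].
- A convergent sequence of growing order can be labelled so that it converges to any given limit graphon in cut norm, equivalently in the $\infty\to1$ norm [15, Theorem 11.59].
- Graphons at action distance zero have cut distance zero [2, Theorem 8.2].

From any subsequence, extract a further one along which $G_n\to W$, $H_n\to U$ and $n/D(n)\to t$. Lemma B.1 gives $d_M(tT_W,tT_U)=0$, so $W$ and $U$ have cut distance zero. Thus $H_n\to W$ as well. By Lemma B.1, both sequences of operators tend to $tT_W$ in every $d_j$. ∎

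**Lemma B.2.** Let $W$ be as in Lemma B.1, with $\int W(x,y)\,dy=1$ for almost every $x$. Suppose that $D=D(n)\to\infty$ and $D=o(n)$. There are simple $n$-vertex graphs of maximum degree at most $D$ whose adjacency matrices, divided by $D$, tend to $T_W$ in every $d_j$.

*Proof.* Put $\eta=D^{-1/3}$, and let $W_{ik}$ be the average of $W$ on $I_i\times I_k$. Include each edge $ik$ independently with probability $(1-\eta)DW_{ik}/n$, which is at most one for large $n$. Let $M$ be the adjacency matrix. The step kernel of $\mathbb EM/D$ tends to $W$ in $L^1$.

For $u,v\in\{\pm1\}^n$, the variable $u^\top(M-\mathbb EM)v$ is a sum of independent centred terms bounded by $2$, with total variance at most $2nD$. By Bernstein's inequality, it exceeds $\eta nD$ in absolute value with probability at most $2\exp(-nD^{1/3}/6)$. A union bound over the $4^n$ pairs gives $\|(M-\mathbb EM)/D\|_{\infty\to1}\le\eta$ with probability tending to one.

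Conditional on the presence of an edge, Chebyshev's inequality shows that a given endpoint has degree greater than $D$ with probability at most $D/(\eta D-1)^2=o(1)$. Deleting all edges at such vertices therefore removes $o(nD)$ edges with probability tending to one. This changes $M/D$ by $o(1)$ in the $\infty\to1$ norm. Now apply Lemma B.1. ∎

## C The Separating Game

We use the Friedgut–Kalai–Naor theorem [9] in the form given in [21, Section 2.5]. If $g:\{\pm1\}^n\to\{\pm1\}$ is within $\varepsilon$ in $L^2$ of the span of the coordinate functions, then it is within $C\varepsilon$ of $\pm x_\ell$ for some $\ell$, where $C$ is absolute. The same holds for countably many coordinates, with a larger constant, by approximation with Boolean functions of finitely many coordinates.

**Proof of Proposition 4.5.** *Eigenvalues.* For $b\in\{0,1\}$ put $\lambda_b=\exp\big(-1-\frac{b+2j-2}{4j}\big)$. Then $\lambda_P(\{\ell\})=\lambda_{\mathbf 1_P(\ell)}$, and both numbers lie in $[e^{-3/2},e^{-1}]$. All other eigenvalues of $A_P$ lie in $[0,e^{-2}]\cup\{1\}$, so they are at distance more than $1/12$ from both.

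If distinct leaves $\ell,\ell'$ have their deepest common ancestor at depth $m$, then $\operatorname{odd}(\{\ell,\ell'\})=2(j-1-m)$. For $1\le i<j$ define
$$\beta_i=e^{-2-(j-i)/j},\qquad\alpha_i=e^{1/(2j)}\beta_i.$$
By (1), the eigenvalue of $x_\ell x_{\ell'}$ is at least $\alpha_i$ if the two leaves have the same ancestor at depth $i$. This includes the case $\ell=\ell'$. Otherwise the eigenvalue is at most $\beta_i$.

*Naming leaves.* Choose $\eta\in(0,1/2)$ such that $4\eta<\lambda_0-\lambda_1$ and $8\eta<\alpha_i-\beta_i$ for all $i$. A signal *names* $\ell$ if it is within $\eta$ of $\pm x_\ell$ in $L^2$. A signal names at most one leaf. Define
$$q(v)=\langle v,Av\rangle,\qquad t(v)=1-\|v\|_2^2+\min_b\|Av-\lambda_bv\|_2^2.$$
On $A=A_P$ we have $t(x_\ell)=0$.

Suppose that $t(v)\le\delta$. The eigenvalue gap puts $v$ within $12\sqrt\delta$ of the span of the $x_\ell$. Its average $\bar v$ over $Y$ therefore satisfies $\|v-\bar v\|_2^2\le144\delta$. Since $|\bar v|\le1$,
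$$\|\operatorname{sgn}\bar v-\bar v\|_2^2\le1-\|\bar v\|_2^2\le145\delta,$$
where $\operatorname{sgn}0=1$. By the Friedgut–Kalai–Naor theorem, $v$ is within $O(\sqrt\delta)$ of some $\pm x_\ell$. We can thus fix $\delta>0$, depending only on $j$, such that $t(v)\le\delta$ forces $v$ to name a leaf.

If $v$ and $w$ name $\ell$ and $\ell'$, then $vw$ is within $2\eta$ of $\pm x_\ell x_{\ell'}$. Consequently
$$|q(v)-q(x_\ell)|\le2\eta,\qquad|q(vw)-q(x_\ell x_{\ell'})|\le4\eta.$$

*The game.* For $a<b$, let $R_{a,b}$ be the continuous function that equals $-1$ on $(-\infty,a]$, equals $1$ on $[b,\infty)$, and is affine in between. Put $s_1=R_{-\delta,0}(-t(v_1))$. For $2\le i\le j$ put
$$s_i=\min\big\{R_{-\delta,0}(-t(v_i)),\ R_{\beta_{i-1}+4\eta,\,\alpha_{i-1}-4\eta}(q(v_{i-1}v_i))\big\}.$$
Finally define
$$V_j=-R_{\lambda_1+2\eta,\,\lambda_0-2\eta}(q(v_j)),\qquad V_{i-1}=\sup_{v_i}\,[-\max(-s_i,V_i)],\qquad\Phi_j=V_0.$$
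On bofops of norm at most one, all the $s_i$ and $V_j$ are computed by a single layer that aggregates the channels $v_i$ and $v_{i-1}v_i$. By Lemma A.1, $\Phi_j$ is a game of the stated form.

Suppose that $v_{i-1}$ names a leaf whose ancestor at depth $i-1$ is $u$. For $i=1$, let $u$ be the root. The estimates above give two facts:

- every $\ell\in\Lambda_u$ gives $s_i=1$ when $v_i=x_\ell$;
- if $s_i>-1$, then $v_i$ names a leaf in $\Lambda_u$.

Backward induction now shows that, whenever $v_i$ names a leaf, $V_i$ equals $1$ if the ancestor of that leaf at depth $i$ is winning, and equals $-1$ otherwise. The last step gives the assertion for $V_0$. ∎

## D Strictness on Finite Sparse Graphs

### D.1 Positions

Consider the complete $N$-ary tree of height $j$, where $2\le N\le\infty$. A leaf has *type* $1$ for $P$ if it lies in $P$, and type $0$ otherwise. An internal node has type $0$ if all its children have type $1$. It has type $1$ if exactly one child has type $0$ and the others have type $1$. Nodes of type $1$ are winning, and nodes of type $0$ are not. By induction, two markings of a subtree that have the same type differ by an automorphism of that subtree.

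An *$i$-position* is a triple $(P,P',u)$ such that $u$ has height $i$, the sets $P$ and $P'$ agree outside $\Lambda_u$, and $u$ has type $0$ for $P$ and type $1$ for $P'$. We use the following property.

**(M)** If $i\ge1$ and $c$ is any child of $u$, then there is a tree automorphism $\sigma$, fixing all leaves outside $\Lambda_u$, such that $(\sigma P',P,c)$ is an $(i-1)$-position.

Indeed, change $P$ below $c$ so that $c$ has type $0$. Then $u$ has type $1$, so the new set is of the form $\sigma P'$. Note that permuting coordinates by $\sigma$ is an isomorphism from $A_{P'}$ to $A_{\sigma P'}$.

### D.2 A Weak Norm on Signals

For the rest of this appendix, $N$ is finite and $\Omega=X\times[0,1]$. For a function $g$ on $\Omega$, let $\bar g$ be its average over $[0,1]$, and put $\hat g(S)=\langle g,\chi_S\rangle$. For $g$ on $\Omega$ and $G$ on $X$, define
$$\|g\|_-^2=\sum_S\frac{\hat g(S)^2}{1+|S|},\qquad\|G\|_+^2=\sum_S(1+|S|)\hat G(S)^2=\|G\|_2^2+\sum_\ell\|\partial_\ell G\|_2^2.$$
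Here $\partial_\ell G(x)=(G(x)-G(x^\ell))/2$, where $x^\ell$ is $x$ with coordinate $\ell$ flipped. These are dual norms on functions on $X$, and $\|g\|_-=\|\bar g\|_-$. Since $\lambda_P(S)\le e^{-|S|}$,
$$\|A_Pg\|_2\le\|g\|_-,\qquad\|A_Pg\|_+\le\|g\|_2.\tag{2}$$

If $|g|\le1$ and $|G|\le1$, we also have
$$\|gG\|_-^2\le\|g\|_-(1+\|G\|_+).\tag{3}$$
To see this, put $h=\sum_S\widehat{gG}(S)\chi_S/(1+|S|)$. The multiplier $1/(1+|S|)=\int_0^1\rho^{|S|}d\rho$ is an average of Markov noise operators, so $|h|\le1$. Moreover $\|h\|_+=\|gG\|_-\le1$. The product rule for $\partial_\ell$ gives $\|Gh\|_+\le1+\|G\|_+$. Now (3) follows from $\|gG\|_-^2=\langle g,Gh\rangle$.

The next lemma copies a move between weakly close signals, with no dependence on the dimension.

**Lemma D.1.** Let $f,f',v$ be signals with finitely many values. There is a signal $v'$, with values among those of $v$, such that for every $z$,
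$$\sum_y\|\mathbf 1_{f=z,v=y}-\mathbf 1_{f'=z,v'=y}\|_-^2\le\|\mathbf 1_{f=z}-\mathbf 1_{f'=z}\|_-^2.$$

*Proof.* Fix $z$. Let $p$, $p'$ and $q_y$ be the averages over $[0,1]$ of $\mathbf 1_{f=z}$, $\mathbf 1_{f'=z}$ and $\mathbf 1_{f=z,v=y}$. Let $K$ be the compact convex set of tuples $(q_y')$ of nonnegative functions on $X$ with sum $p'$. By duality, the distance from $(q_y)$ to $K$ in the norm $(\sum_y\|\cdot\|_-^2)^{1/2}$ equals
$$\max_{\sum_y\|G_y\|_+^2\le1}\Big[\sum_y\langle G_y,q_y\rangle-\langle G^*,p'\rangle\Big],\qquad G^*=\max_yG_y.$$
The bracket is at most $\langle G^*,p-p'\rangle$. Pointwise, $|G^*|^2\le\sum_y|G_y|^2$ and $|\partial_\ell G^*|^2\le\sum_y|\partial_\ell G_y|^2$. Hence $\|G^*\|_+\le1$, and the distance is at most $\|p-p'\|_-$.

Choose a nearest point $(q_y')\in K$. For each $x$, split the set $\{t:f'(x,t)=z\}$ into pieces of measures $q_y'(x)$, and let $v'=y$ on the corresponding piece. ∎

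From now on all objects are sequences indexed by $N\to\infty$. Games and finite sets of signal values remain fixed. A *model outside $U\subseteq\Lambda$* for a signal $f$ is a family $(p_z)$ of nonnegative functions on $X$ with sum one, which do not depend on the coordinates in $U$ and satisfy $\|\mathbf 1_{f=z}-p_z\|_-\to0$ for every $z$.

**Lemma D.2.** Suppose that $P$ and $P'$ agree outside $U$, and that $f$ and $f'$ have a common model outside $U$. Then $\mathfrak H(A_P,f)-\mathfrak H(A_{P'},f')\to0$ for every MPNN.

*Proof.* Define functions on $X$ by
$$G_z^{(0)}=\varphi^{(0)}(z),\qquad m^{(l)}=A_P\sum_zp_zG_z^{(l)},\qquad G_z^{(l+1)}=\varphi^{(l+1)}(G_z^{(l)},m^{(l)}).$$
By (1), none of them depends on the coordinates in $U$, and they are unchanged if $P$ is replaced by $P'$. By (2), each channel of $m^{(l)}$ has $\|\cdot\|_+$ norm at most one. The update maps are bounded and Lipschitz, so induction gives $\|G_z^{(l)}\|_+=O(1)$ in each channel.

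Let $\mathfrak h^{(l)}$ be the hidden features on $(A_P,f)$, and put $e^{(l)}=\mathfrak h^{(l)}-\sum_z\mathbf 1_{f=z}G_z^{(l)}$. Then $e^{(0)}=0$ and
$$A_P\mathfrak h^{(l)}-m^{(l)}=A_Pe^{(l)}+\sum_zA_P\big[(\mathbf 1_{f=z}-p_z)G_z^{(l)}\big].$$
If $\|e^{(l)}\|_2\to0$, then the right side tends to zero in $L^2$ by (2) and (3). The Lipschitz property then gives $\|e^{(l+1)}\|_2\to0$.

Since $|\langle\mathbf 1_{f=z}-p_z,G_z^{(L)}\rangle|\le\|\mathbf 1_{f=z}-p_z\|_-\|G_z^{(L)}\|_+$ in each channel, we obtain
$$\mathfrak H(A_P,f)-\psi\Big(\int\sum_zp_zG_z^{(L)}\Big)\to0.$$
The same argument applies to $(A_{P'},f')$, with the same functions $G_z^{(L)}$. ∎

### D.3 Induction on the Number of Rounds

**Proposition D.3.** Let $(P,P',u)$ be a sequence of $i$-positions, and let $f$ and $f'$ have a common model outside $\Lambda_u$. Then for every $F\in\mathcal G_i$,
$$\limsup_N\,[F(A_P,f)-F(A_{P'},f')]\le0.$$

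*Proof.* The case $i=0$ is Lemma D.2. Let $i\ge1$, write $F=\sup_v[-F'(\cdot,v)]$, and fix $\varepsilon>0$. By Lemma A.2 there are moves $v$, with values in a grid independent of $N$, such that
$$F(A_P,f)\le-F'(A_P,(f,v))+\varepsilon.$$

Let $q_z$ be the average of $\mathbf 1_{(f,v)=z}$ over $[0,1]$. For a child $c$ of $u$, let $E_c$ average over the coordinates in $\Lambda_c$. A set $S$ meets at most $|S|$ of the sets $\Lambda_c$. Therefore
$$\sum_c\sum_z\|q_z-E_cq_z\|_-^2\le\sum_z\sum_S\frac{|S|}{1+|S|}\hat q_z(S)^2\le\sum_z\|q_z\|_2^2\le1.$$
Choose a child $c$ that contributes at most $1/N$. Then $(E_cq_z)$ is a model for $(f,v)$ outside $\Lambda_c$.

Take $\sigma$ from (M), and let $f''$ be the signal $f'$ transported by $\sigma$. Then $F(A_{P'},f')=F(A_{\sigma P'},f'')$. The permutation $\sigma$ preserves $\|\cdot\|_-$ and fixes the common model of $f$ and $f'$. Hence $\|\mathbf 1_{f=z}-\mathbf 1_{f''=z}\|_-\to0$ for all $z$. Lemma D.1 gives moves $v''$ such that $(E_cq_z)$ is also a model for $(f'',v'')$.

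Apply the induction hypothesis to the $(i-1)$-position $(\sigma P',P,c)$. It gives
$$-F'(A_P,(f,v))\le-F'(A_{\sigma P'},(f'',v''))+o(1)\le F(A_{P'},f')+o(1).$$
Since $\varepsilon$ was arbitrary, the proposition follows. ∎

**Proof of Theorem 4.2.** For $b\in\{0,1\}$, let $A_N^b$ be the operator on $X\times[0,1]$ for a marking whose root has type $b$. Proposition 4.5 gives $\Phi_j(A_N^b)=2b-1$. Proposition D.3, applied to empty signals, gives
$$\limsup_N\,[F(A_N^0)-F(A_N^1)]\le0\qquad\text{for all }F\in\mathcal G_j.$$

Identify $X\times[0,1]$ with $[0,1]$. Then $A_N^b$ has the bounded symmetric kernel $|X|\,\nu_P^1(\{xx'\})$, whose rows integrate to one. Lemma B.2 gives graphs $G^b_{n,N}$ with $d_j(G^b_{n,N},A_N^b)\to0$ for each fixed $N$.

Let $N(n)\to\infty$ slowly enough that $G_n^b=G^b_{n,N(n)}$ satisfies $d_j(G_n^b,A^b_{N(n)})\to0$ for both values of $b$. Theorem 3.3 transfers the two conclusions to these graphs and gives the statements about $d_{j-1}$ and $d_j$. ∎

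## E Strictness on Regular Tree Graphings

### E.1 The Graphings

Take $N=\infty$ and an integer $m\ge1$. Let $\mathcal E$ be the edge set of the Cayley tree of $\Gamma_D$, whose edges are the pairs $\{\gamma,\gamma s\}$. Put $Y=X^{\mathcal E}$. Under the measure $\mu_P$ on $X\times Y$, the point $x$ is uniform, each label $\xi(e)$ has law $\nu_P^{1/m}$, and all of these are independent. Define
$$(x,\xi)\gamma=\Big(x\prod_{e\in[1,\gamma]}\xi(e),\ \xi\circ\gamma\Big),$$
where $[1,\gamma]$ is the path from the identity to $\gamma$.

Every element of $X$ is its own inverse, so this is a right action. It preserves $\mu_P$. It is almost everywhere free, because each $\gamma\ne1$ moves some edge and $\nu_P^{1/m}$ is atomless. Let $B_P$ be the resulting tree graphing.

Let $\Sigma_m$ average the translates of a function over the elements of length $m$. Then $\Sigma_m$ is a bofop of norm one. It equals $p_m(B_P/D)$, where
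$$p_0=1,\qquad p_1(t)=t,\qquad(D-1)p_{k+1}(t)=Dt\,p_k(t)-p_{k-1}(t).\tag{4}$$
For $|t|<1$, both roots of $(D-1)z^2-Dtz+1$ lie in the open unit disc. Hence $p_m\to0$ uniformly on compact subsets of $(-1,1)$.

### E.2 Recovering the Noise Operator

**Lemma E.1.** As $m\to\infty$, we have $\|\Sigma_m-A_P\|_{2\to2}\to0$ uniformly in $P$.

*Proof.* Both operators preserve each summand of $L^2(X\times Y)=\bigoplus_S\chi_S\otimes L^2(Y)$. Fix $S$; all our bounds will be independent of it. The signs $w_e=\chi_S(\xi(e))$ are independent, with mean $\theta=\lambda_P(S)^{1/m}\in(0,1]$. On this summand a generator $s$ acts by the orthogonal involution
$$T_sg(\xi)=w_{e_s}g(\xi\circ s),\qquad e_s=\{1,s\}.$$
Put $M=D^{-1}\sum_sT_s$, and let $\Pi$ be the projection onto the constants. We must compare $\Sigma_m=p_m(M)$ with $A_P=\theta^m\Pi$.

*Step 1: at most one spectral value is large.* Use the orthogonal Efron–Stein decomposition $L^2(Y)=\bigoplus_JH_J$ over finite $J\subseteq\mathcal E$. Here $H_J$ consists of the functions of the labels in $J$ that have mean zero in each of these labels. Assign to every nonempty $J$ a generator $s(J)$ whose branch contains an edge of $J$ farthest from the identity. Let $Q_s$ project onto the sum of the spaces $H_J$ with $s(J)=s$. These projections are mutually orthogonal.

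Deleting $e_s$ splits the Cayley tree into two trees, rooted at $1$ and at $s$. Let $\alpha(J)$ and $\beta(J)$ be the largest depths reached by edges of $J$ in these two trees, with value zero when there are no such edges. If $J\ne\emptyset$ and $s(J)\ne s$, then $\alpha(J)>\beta(J)$.

The operator $T_s$ maps $H_J$ into $H_{sJ\setminus\{e_s\}}\oplus H_{sJ\cup\{e_s\}}$, so it interchanges $\alpha$ and $\beta$. The constants have $\alpha=\beta=0$. It follows that
$$(I-Q_s)T_s(I-Q_s)=\Pi T_s\Pi=\theta\Pi.\tag{5}$$

For a unit vector $g$, choose $s$ with $\|Q_sg\|_2^2\le1/3$, and put $g_1=(I-Q_s)g$. The angle between $g$ and $g_1$ is at most $\vartheta=\arcsin(1/\sqrt3)$. The same holds for $T_sg$ and $T_sg_1$. By (5), the angle between $g_1$ and $T_sg_1$ is at most $\pi/2$, with equality if $g\perp1$.

The triangle inequality for angles gives $\langle T_sg,g\rangle\ge-\sin2\vartheta$. If $g\perp1$, it also gives $\langle T_sg,g\rangle\le\sin2\vartheta$. Since $\sin2\vartheta=2\sqrt2/3$, the number $\rho=1-(1-2\sqrt2/3)/D<1$ satisfies, for unit vectors $g$,
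$$\langle Mg,g\rangle\ge-\rho\ \text{ always},\qquad\langle Mg,g\rangle\le\rho\ \text{ if }g\perp1.\tag{6}$$

Put $\rho'=(1+\rho)/2$. By (6), the spectral projection $Z$ of $M$ for $(\rho',1]$ has rank at most one, and
$$\|\Sigma_m(I-Z)\|\le\varepsilon_m:=\sup_{|t|\le\rho'}|p_m(t)|\longrightarrow0.$$

*Step 2: the constant function is almost an eigenvector.* The function $\Sigma_m1$ is the average of $\prod_{e\in[1,\gamma]}w_e$ over $|\gamma|=m$, and its mean is $\theta^m$. If two such paths share $k$ edges, the covariance of their products is
$$\theta^{2(m-k)}-\theta^{2m}=(1-\theta^2)\sum_{i=m-k}^{m-1}\theta^{2i}\le\frac km.$$
For two independent uniform paths, $\mathbb Ek\le\sum_{i\ge1}D^{-1}(D-1)^{1-i}\le1$. Hence
$$\|\Sigma_m1-\theta^m1\|_2\le m^{-1/2}.\tag{7}$$

*Step 3: comparison.* If $Z=0$, then $\|\Sigma_m\|\le\varepsilon_m$ and $\theta^m=\langle\Sigma_m1,1\rangle\le\varepsilon_m$, which suffices.

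Otherwise let $g$ be a unit vector spanning the range of $Z$, and write $\Sigma_mg=bg$. Splitting off the constant part of $g$ and using (6) gives $\rho'<\rho+2|\langle g,1\rangle|$. Thus $|\langle g,1\rangle|\ge(1-\rho)/4$. Pairing (7) with $g$ yields $|b-\theta^m|=O_D(m^{-1/2})$, and therefore $\|\Sigma_m-\theta^mZ\|=o(1)$.

Apply this estimate to the constant function and use (7) again. We get $\theta^m\|1-Z1\|_2=o(1)$. Both $\|1-Z1\|_2$ and $\|\Pi-Z\|$ equal the sine of the angle between $1$ and $g$. Hence $\|\Sigma_m-\theta^m\Pi\|=o(1)$. ∎

### E.3 Indistinguishability

For $R\subseteq\Lambda$, the *$R$-coordinates* of $(x,\xi)$ are the $x_\ell$ and the $\xi(e)_\ell$ with $\ell\in R$. The action descends to these coordinates by a formula that does not involve $P$. By (1), their law depends only on $P\cap R$.

**Lemma E.2.** Let $(P,P',u)$ be an $i$-position, and let $R\subseteq\Lambda\setminus\Lambda_u$ be finite. If a Borel signal $f$ depends only on the $R$-coordinates, then $F(B_P,f)\le F(B_{P'},f)$ for every $F\in\mathcal G_i$.

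*Proof.* For $i=0$, the hidden features on the two sides are the same functions of the $R$-coordinates. These coordinates have the same law on both sides.

Let $i\ge1$ and $F=\sup_v[-F'(\cdot,v)]$. By martingale convergence and Lemma A.2, it suffices to consider moves $v$ on $B_P$ that depend only on the $R'$-coordinates for some finite $R'\supseteq R$. The node $u$ has infinitely many children, so some child $c$ satisfies $\Lambda_c\cap R'=\emptyset$.

Take $\sigma$ from (M). It commutes with the action, sends $\mu_{P'}$ to $\mu_{\sigma P'}$, and fixes $f$. The induction hypothesis for $(\sigma P',P,c)$ gives
$$-F'(B_P,(f,v))\le-F'(B_{\sigma P'},(f,v))\le F(B_{\sigma P'},f)=F(B_{P'},f).$$
Take the supremum over $v$. ∎

**Proof of Theorem 4.1.** By Lemmas E.1 and A.2, we can fix $m$ so large that $|\Phi_j(\Sigma_m)-\Phi_j(A_P)|\le1/2$ for every $P$. Let $B^b=B_P$ for a marking $P$ whose root has type $b$. Lemma E.2, with the empty signal, gives $F(B^0)\le F(B^1)$ for all $F\in\mathcal G_j$.

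In the payoff of $\Phi_j$, replace the single aggregation by $m$ layers implementing the recurrence (4). On a tree graphing these layers compute $\Sigma_m$. Their intermediate values are spherical averages, so they remain in $[-1,1]$. Compose the resulting game with $R_{-1/2,1/2}$, using Lemma A.1. By Proposition 4.5, this gives a game $\Phi\in\mathcal G_j$ with $\Phi(B^b)=2b-1$. The statements about $d_{j-1}$ and $d_j$ follow from Theorem 3.3. ∎

**Remark E.3 (Measure-Preserving Actions).** The proof of Lemma E.2 also applies when moves are finite tuples of measurable sets, and the payoff is a continuous function of the measures of finitely many Boolean combinations of their translates. These payoffs are the quantifier-free formulas in the continuous logic of measure-preserving actions. Conversely, after its moves are restricted to finite grids, an MPNN game on a tree graphing is a sentence of this logic. Hence, for every $D\ge3$ and every $k$, there are free actions of $\Gamma_D$ that agree on all prenex sentences with at most $k$ quantifier blocks but are not elementarily equivalent.

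## F Finite Graphs of Bounded Degree

We use two results on expanders. For arbitrarily large $\Delta$, there is a $\Delta$-regular graph of girth at least five whose adjacency operator has norm at most $2\sqrt{\Delta-1}$ on functions of mean zero [17]. Every $\Delta$-regular graph has a two-fold cover whose new eigenvalues are $O(\sqrt{\Delta\log^3\Delta})$ in absolute value [6].

**Proof of Theorem 4.4.** Consider the tree of height two in which the $i$-th child of the root has leaves $2i-1$ and $2i$. Let $P$ be the set of odd leaves. The subtree spanned by the first $n$ leaves has a winning root exactly when $n$ is odd. Let $X_n=\{\pm1\}^n$, and let $\nu_n$ and $A_n$ be the measure $\nu^1_P$ and the operator $A_P$ of this subtree. By (1), $\nu_n$ is a marginal of $\nu_{n+1}$. By Proposition 4.5, $\Phi_2(A_n)=(-1)^{n+1}$.

Fix a small $\varepsilon>0$. The two expander results give $\Delta\ge1/\varepsilon$ and a tower of covers $Z_0\leftarrow Z_1\leftarrow\cdots$ of $\Delta$-regular graphs of girth at least five, whose normalized adjacency operators have norm at most $\varepsilon$ on functions of mean zero. By skipping levels, we may assume that $Z_n\to Z_{n-1}$ has at least $2^n/\varepsilon$ sheets.

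Define maps $\zeta_n:Z_n\to X_n$ recursively. The first $n-1$ coordinates are pulled back from $\zeta_{n-1}$. In each fibre, choose the last coordinate so that its frequency of $+1$ is within $\varepsilon2^{-n}$ of the corresponding conditional probability under $\nu_n$. The law of $\zeta_n$ is then within $\varepsilon$ of $\nu_n$ in total variation.

The graph $G_n$ has vertex set $X_n\times Z_n$. For every path $z,y,z'$ in $Z_n$ with $z\ne z'$, and every $x$, join $(x,z)$ to $(x\zeta_n(y),z')$. Since $Z_n$ has girth at least five, $G_n$ is simple and regular of degree $D=\Delta(\Delta-1)$.

The natural map $G_{n+1}\to G_n$ is a covering with fibres of equal size. Pulling back probes shows that $\mathrm S_k(G_n)\subseteq\mathrm S_k(G_{n+1})$. An increasing sequence of nonempty subsets of a compact metric space is Cauchy in the Hausdorff distance. Hence $(G_n)$ is $d_M$-Cauchy.

Let $K$ be the normalized adjacency operator of $Z_n$, acting on the second coordinate. Let $E$ average over that coordinate, and put $\tau g(x,z)=g(x\zeta_n(z),z)$. Write $B_n$ for the adjacency operator of $G_n$. In the $2\to2$ norm,
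$$\|B_n/\Delta^2-K\tau K\|\le1/\Delta,\qquad\|K\tau K-E\tau E\|\le2\varepsilon,\qquad\|E\tau E-A_n\|\le2\varepsilon.$$
The first bound accounts for the walks with $z=z'$. The second uses $\|K-E\|\le\varepsilon$. The third holds because $E\tau E$ averages over $Z_n$ and then convolves with the law of $\zeta_n$.

For small enough $\varepsilon$, Lemma A.2 gives $|\Phi_2(B_n/\Delta^2)-(-1)^{n+1}|\le1/2$ for all $n$. The game $\Phi(B)=R_{-1/2,1/2}(\Phi_2(B/\Delta^2))$ therefore satisfies $\Phi(G_n)=(-1)^{n+1}$. ∎
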